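# An Order Barrier for Minibatch Sampling from the Probability Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Cox–Ingersoll–Ross samplers approximate a Dirichlet posterior by updating gamma variables from minibatches, and control variates have been proposed to reduce their error. This paper asks how small the error can be made for categorical data with fixed labels. We allow every Markov chain on the gamma variables that draws a fresh minibatch at each step and whose increments obey Cox–Ingersoll–Ross-type bounds on their first two moments. The speed $\gamma$ of a chain is one minus its lag-one autocorrelation, divided by the sampling fraction.

Suppose that the least frequent observed category has a large count $a$ but appears in a sufficiently small fraction of minibatches. For $\gamma>1$ with $1/(\gamma-1)$ not an integer, the smallest total variation error of the invariant law, in the worst case over nearby datasets, is of order
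$$a^{-\lfloor 1/(\gamma-1)\rfloor}.$$
One power of $a$ is therefore lost at each of the speeds $\dots,4/3,3/2,2$. The lower bound permits arbitrary control variates built from counts known to within one posterior standard deviation. An explicit jump process attains it without control variates. Below speed one, a classical gamma process has no error at all.

## 1 Introduction

Topic models such as latent Dirichlet allocation (Blei et al., 2003) have parameters in the probability simplex, and are fitted to datasets that are too large to process at every iteration. Patterson and Teh (2013) adapted stochastic gradient Langevin dynamics (Welling and Teh, 2011) to this setting. Baker et al. (2018) removed the discretization error by using the Cox–Ingersoll–Ross process, which leaves subsampling as the only source of error. Barile and Nemeth (2024) added a control variate at the posterior mode. For a $\operatorname{Gamma}(a,1)$ target and a minibatch estimate $\hat a$, they approximate the remaining bias of their main parametrization by
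$$\sigma^2(a)=\operatorname{Var}[\hat a]/(a-1)^2 .$$
This is small for categories that each minibatch contains many times, and large for categories that most minibatches miss. Their control variate also involves $a$ itself, which in practice they estimate from a larger subsample. It is natural to ask what the best sampler with the same information could achieve.

Existing lower bounds concern the order of magnitude of the cost. Johndrow et al. (2020) give conditions under which subsampling saves at most a logarithmic factor unless the control variates are nearly sufficient; see also Nagapetyan et al. (2017). Zhang et al. (2020) bound the batch size of exact minibatch Metropolis–Hastings up to a constant. Chatterji et al. (2020) and Chen et al. (2026) bound the number of stochastic gradient queries. On the constructive side, the leading bias can be removed by compensating for the covariance of the gradient noise (Ahn et al., 2012; Vollmer et al., 2016; Das et al., 2023; Ye et al., 2026). To our knowledge, none of this work identifies the best order of accuracy at a prescribed cost.

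A separate literature provides exact chains. Shot noise with exponential jumps and exponential decay has a gamma law (Gaver and Lewis, 1980; Barndorff-Nielsen and Shephard, 2001). Its normalized form is the Dirichlet chain of Feigin and Tweedie (1989), generalized by Favaro et al. (2012). If the jumps are triggered by randomly chosen observations, these processes are exact minibatch samplers that complete one relaxation time per pass through the data. We claim no novelty for this case.

In this paper, we determine the price of going faster when some category is rare. Under moment bounds on the increments, exactness becomes impossible, and the best exponent of the error falls in steps at the speeds $1+1/\ell$. The upper bound replaces the exponential jumps by a quadrature rule. The lower bound takes high-order differences across neighbouring datasets, in the spirit of Barankin (1949). The two meet through the classical duality between moment problems and nonnegative polynomials (Karlin and Studden, 1966).

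## 2 Minibatch Samplers for the Dirichlet Posterior

Fix $K\ge2$ and a prior parameter $\alpha\in(0,\infty)^K$. The data are $N$ categorical observations with counts $s=(s_1,\dots,s_K)$. Put $a_k=\alpha_k+s_k$ and
$$\Pi_s=\bigotimes_{k=1}^K\operatorname{Gamma}(a_k,1).$$
If $\theta\sim\Pi_s$, then $\omega=\theta/\sum_k\theta_k$ follows the Dirichlet posterior.

Each iteration draws a new simple random sample of $n$ observations without replacement, with counts $Y=(Y_1,\dots,Y_K)$. A *minibatch sampler* is any family of Markov kernels on $(0,\infty)^K$ indexed by $Y$. The kernels may depend on $N$, $n$, $\alpha$ and a supplied estimate of the counts. They may couple the coordinates and need not be reversible. We write $\theta'$ for the next state and $P_s$ for the kernel averaged over $Y$.

We compare samplers at a common rate $\lambda\in(0,1]$, defined by
$$\operatorname{Cov}(\theta_k,\theta_k')\le(1-\lambda)a_k\qquad\text{when }\theta\sim\Pi_s. \tag{1}$$
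We also require that, for a constant $B$ and every $\theta$,
$$\begin{aligned}
\big|\mathbb E[\theta_k'-\theta_k\mid\theta]\big|&\le B\lambda\big(\sqrt{a_k}+|\theta_k-a_k|\big),\\
\mathbb E[(\theta_k'-\theta_k)^2\mid\theta]&\le B\lambda\big(a_k+(\theta_k-a_k)^2\big).
\end{aligned}\tag{2}$$
If (1) and (2) hold for every $k$, we say that the sampler is *$B$-regular at $s$ with speed $\lambda N/n$*. For a chain with geometric autocorrelations and small $\lambda$, the speed is approximately the number of relaxation times per $N$ observations read.

The exact Cox–Ingersoll–Ross process with stepsize $h$ satisfies both conditions with $\lambda=1-e^{-h}$. So does the sampler of Baker et al. (2018). Appendix 3 verifies this. It also checks that our lower bound covers the alternative parametrization of Barile and Nemeth (2024), which remains defined whenever a minibatch misses a category.

### 2.1 Quadrature-based jump algorithm

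Let $\gamma>0$, and let $\xi\ge0$ have mean $\gamma$ and finite variance. Put $\Lambda=N+\gamma\sum_k\alpha_k$. One iteration consists of $n$ independent repetitions of the following move.

1. Make one jump. With probability $N/\Lambda$, choose an observation uniformly and add a copy of $\xi$ to the coordinate of its category. Otherwise, choose $k$ with probability proportional to $\alpha_k$ and add an $\operatorname{Exp}(1)$ variable to $\theta_k$.
2. Multiply the whole vector by $U^{\gamma/\Lambda}$, where $U$ is uniform on $(0,1)$.

One minibatch supplies all the independent draws needed in an iteration. Put it in random order. When $j$ of its members have been used, repeat a uniformly chosen one of them with probability $j/N$, and otherwise take the next member.

The $j$th cumulant of the invariant law will be correct exactly when
$$\mathbb E[\xi^j]=\gamma\, j!. \tag{3}$$
These are the moments of $\gamma\operatorname{Exp}(1)+(1-\gamma)\delta_0$. For $\gamma\le1$ this is a probability law. For $\gamma>1$ it has a negative atom, and we use instead a finitely supported probability law that shares its initial moments.

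### 2.2 Theoretical analysis

The first result gives the accuracy of this algorithm.

**Theorem 1.** *The jump algorithm satisfies*
$$\mathbb E[\theta_k'\mid\theta]=a_k+(1-\lambda)(\theta_k-a_k),\qquad \lambda=1-(1+\gamma/\Lambda)^{-n}.$$
*It is $B$-regular at every $s$, with $B$ depending only on $\alpha$ and the law of $\xi$. Its speed tends to $\gamma$ as $n/N\to0$, and it has a unique invariant law $\mu_s$. For an integer $\ell\ge1$, the law of $\xi$ can be chosen, depending only on $\gamma$ and $\ell$, so that the following hold.*

*(i) If $\gamma\le1$, then $\mu_s=\Pi_s$.*

*(ii) If $1<\gamma<1+1/\ell$, then all moments of order at most $2\ell+1$ are exact, and*
$$\|\mu_s-\Pi_s\|_{\rm TV}\le C\sum_{k:\,s_k>0}s_k^{-\ell}.$$

*(iii) If $\gamma=1+1/\ell$, then all moments of order at most $2\ell$ are exact, and the same bound holds with $s_k^{1/2-\ell}$ in place of $s_k^{-\ell}$.*

*The constant $C$ depends only on $\gamma$ and $\ell$.*

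The proof is in Appendix 1 of the Supplementary Material. The total variation bounds pass to $\omega$, since it is a function of $\theta$.

For the lower bound, start from reference counts $s$, and let
$$s(d)=(s_1-d,\,s_2,\dots,s_{K-1},\,s_K+d)$$
be the counts after $d$ observations have been relabelled. The sampler may be designed with full knowledge of $s$, but it must serve every $s(d)$ with $0\le d\le\Delta$. This describes a control variate whose counts are accurate to within $\Delta$.

**Theorem 2.** *Fix $K$, $\alpha$, $B$, an integer $\ell\ge0$ and a number $\gamma>1+1/(\ell+1)$. There is a constant $c>0$, depending only on these, with the following property. Suppose that*
$$a_1\ge1/c,\qquad na_1/N\le c,\qquad s_K\ge N/K, \tag{4}$$
*and let $2\ell+2\le\Delta\le\sqrt{a_1}$. Suppose that, for some $\lambda\ge\gamma n/N$, a minibatch sampler satisfies (1) for $k=1$ at $s$, and satisfies (2) for $k\in\{1,K\}$ at every $s(d)$ with $0\le d\le\Delta$. If $\mu_d$ is any invariant law of $P_{s(d)}$, then*
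$$\max_{0\le d\le\Delta}\|\mu_d-\Pi_{s(d)}\|_{\rm TV}\ \ge\ c\,a_1^{-\ell}\left(\frac{\Delta}{\sqrt{a_1}}\right)^{2\ell+2}.$$

The proof is in Appendix 2. The second condition in (4) says that category 1 is rare in minibatches. The third holds if category $K$ is the most frequent. Combining the theorems gives the optimal order.

**Corollary 2.1.** *Fix $K$, $\alpha$ and $\gamma>1$ with $1/(\gamma-1)$ not an integer, and fix a sufficiently large $B$. There are $c,C>0$ such that the following holds. Let $s$ satisfy (4), with category 1 the least frequent of those observed. Define*
$$\mathcal E=\inf\ \max_{0\le d\le\sqrt{a_1}}\|\mu_d-\Pi_{s(d)}\|_{\rm TV},$$
*where the infimum is over samplers that are $B$-regular at all these $s(d)$ with a common speed of at least $\gamma$, and over their invariant laws. Then*
$$c\,a_1^{-\lfloor1/(\gamma-1)\rfloor}\le\mathcal E\le C\,a_1^{-\lfloor1/(\gamma-1)\rfloor}.$$
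*If instead $\gamma<1$, then $\mathcal E=0$ under the same conditions.*

| Speed $\gamma$ | $(0,1)$ | $\cdots$ | $(5/4,4/3)$ | $(4/3,3/2)$ | $(3/2,2)$ | $(2,\infty)$ |
|---|---|---|---|---|---|---|
| Order of $\mathcal E$ | $0$ | $\cdots$ | $a_1^{-3}$ | $a_1^{-2}$ | $a_1^{-1}$ | $1$ |

For fixed $n$ and fixed category proportions, one of them sufficiently small, $a_1$ can be replaced by $N$ in these orders.

Two consequences concern control variates. First, an estimate of a rare count from a fraction $f$ of the data has standard deviation about $\sqrt{a_1(1-f)/f}$, which is at least $\sqrt{a_1}$ for $f\le1/2$. Counts of this accuracy cannot improve the order of the worst-case error, since the jump algorithm attains that order without them.

Second, even very accurate counts do not restore exactness. For any $\gamma>1$, take $\ell=\lfloor1/(\gamma-1)\rfloor$ and $\Delta=2\ell+2$. Under (4), no $B$-regular sampler of speed $\gamma$ is exact on all the $2\ell+3$ datasets $s(0),\dots,s(2\ell+2)$.

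**Remark 1.** At a threshold $\gamma=1+1/\ell$, the lower bound $a_1^{-\ell}$ and the upper bound $a_1^{1/2-\ell}$ do not meet. We do not claim that the dependence on $\Delta$ is sharp for $\Delta\ll\sqrt{a_1}$, or that the same thresholds apply when every category is frequent in minibatches. The lower bound concerns the law of $\theta$, the quantity analyzed by Barile and Nemeth (2024), and it measures speed at lag one. It does not cover algorithms with extra memory, such as running totals of the counts.

## 3 A Worked Example

For $\gamma=3/2$, the construction in Appendix 1 gives
$$\xi=3\pm\sqrt3\quad\text{with probabilities}\quad\tfrac12\mp\tfrac{\sqrt3}{4}.$$
Its first five moments are $3/2,\,3,\,9,\,36,\,162$. The first four satisfy (3), which would require the fifth to be $180$.

Take $N=10^6$, $n=10$, $\alpha_1=0.1$ and $s_1=1000$. About 99% of minibatches miss the first category, and $\sigma^2(a_1)\approx100$. At speed $3/2$, Corollary 4.2 of Baker et al. (2018) shows that their sampler has about $1.75$ times the posterior variance.

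The jump algorithm has essentially the same speed and reads no more data. The mean, variance, skewness and kurtosis of $\theta_1$ are exact. The first discrepancy is in the standardized fifth cumulant, and its size is $2.4\,s_1/a_1^{5/2}\approx8\times10^{-5}$.

These are calculations for fixed labels. We make no corresponding claim for latent Dirichlet allocation, where the labels depend on $\theta$.

# Supplementary Material

Appendix 1 proves Theorem 1. Appendix 2 proves Theorem 2 and Corollary 2.1. Appendix 3 checks (1) and (2) for the existing samplers.

## Appendix 1

### Proofs for the jump algorithm

The Laguerre polynomials $L_j$ are orthonormal for $e^{-t}dt$ on $(0,\infty)$, with $L_j(0)=1$ and $L_j'(0)=-j$ (Szegő, 1975, Chapter 5). Put $q_r=(r+1)^{-1}\sum_{j=0}^rL_j$. For a polynomial $f$ of degree at most $r$, expansion in this basis and the Cauchy–Schwarz inequality give
$$\int_0^\infty q_rf\,e^{-t}dt=\frac{f(0)}{r+1},\qquad f(0)^2\le(r+1)\int_0^\infty f^2e^{-t}dt. \tag{5}$$
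The first identity shows that $q_r$ is orthogonal to all polynomials of lower degree for the weight $te^{-t}$. It therefore has $r$ simple positive zeros $x_i$. Since $q_r(0)=1$ and $q_r'(0)=-r/2$,
$$q_r(t)=\prod_{i=1}^r(1-t/x_i),\qquad\sum_{i=1}^r1/x_i=r/2. \tag{6}$$

**Lemma 1.** *If $1<\gamma<1+1/\ell$, some finitely supported law on $(0,\infty)$ satisfies (3) for $1\le j\le2\ell+1$. If $\gamma=1+1/\ell$, such a law satisfies (3) for $1\le j\le2\ell$.*

*Proof.* Define $\mathcal Lf=\gamma\int_0^\infty fe^{-t}dt-(\gamma-1)f(0)$. Then $\mathcal L1=1$ and $\mathcal Lt^j=\gamma j!$ for $j\ge1$. By (5), if $\deg f\le r$,
$$\mathcal L(f^2)\ge\{1-r(\gamma-1)\}\int_0^\infty f^2e^{-t}dt. \tag{7}$$

Suppose $\gamma<1+1/\ell$. Then $\langle f,g\rangle=\mathcal L(fg)$ is an inner product on polynomials of degree at most $\ell$. Define a symmetric operator $J$ on this space by $\langle Jf,g\rangle=\mathcal L(tfg)$. It is positive definite, because $\mathcal L(tf^2)=\gamma\int_0^\infty tf^2e^{-t}dt$. We have $J^j1=t^j$ for $j\le\ell$, so $\langle J^j1,1\rangle=\mathcal Lt^j$ for $j\le2\ell+1$. The spectral measure of $J$ at the unit vector $1$ is the required law. This is the usual construction of a Gauss rule.

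Suppose $\gamma=1+1/\ell$. By (5), $\mathcal L(q_\ell g)=0$ whenever $\deg g\le\ell$. Let $f_i$ be the Lagrange basis polynomials at the zeros $x_i$ of $q_\ell$. Division by $q_\ell$ gives $\mathcal Lf=\sum_i(\mathcal Lf_i)f(x_i)$ for $\deg f\le2\ell$. The weights satisfy $\mathcal Lf_i=\mathcal L(f_i^2)>0$, by (7) with $r=\ell-1$. ∎

For a jump law with mean $\gamma$, define
$$\Psi(u)=\frac1\gamma\int_0^\infty(e^{iuv}-1)\,\mathbb P(\xi>v)\,\frac{dv}{v}.$$
The $j$th cumulant of the law with characteristic function $e^{\Psi}$ is $\mathbb E[\xi^j]/(\gamma j)$. Under (3), this equals $(j-1)!$, the corresponding cumulant for $\Psi_0(u)=-\log(1-iu)$.

**Lemma 2.** *Let $\xi$ have finite support in $(0,\infty)$ and satisfy (3) for $1\le j\le p$, where $p\ge2$. For $\nu\ge1$, the law with characteristic function $e^{\nu\Psi}$ is within $C\nu^{-(p-1)/2}$ of $\operatorname{Gamma}(\nu,1)$ in total variation, with $C$ independent of $\nu$.*

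*Proof.* Each derivative of positive order of $\Psi$ and $\Psi_0$ is bounded. Taylor's theorem gives, for all real $u$,
$$|\Psi-\Psi_0|\le C|u|^{p+1},\qquad|\Psi'-\Psi_0'|\le C|u|^p,\qquad|\Psi_0'-i|\le|u|.$$
If $\xi_{\min}$ is the smallest support point, then for some $c\in(0,1/2]$,
$$\operatorname{Re}\Psi(u)\le-\frac1\gamma\int_0^{\xi_{\min}|u|}\frac{1-\cos v}{v}\,dv\le-c\log(1+u^2).$$
The last step holds because the ratio of the integral to $\log(1+u^2)$ is positive and continuous, with positive limits at zero and infinity. The same bound holds for $\operatorname{Re}\Psi_0$.

Centre both laws at $\nu$ and divide by $\sqrt\nu$. Their characteristic functions $\phi$ and $\phi_0$ then satisfy
$$|\phi-\phi_0|+|\phi'-\phi_0'|\le C\nu^{-(p-1)/2}(1+|u|^{p+2})(1+u^2/\nu)^{-c\nu}.$$
Here we used $|e^z-e^{z_0}|\le|z-z_0|\max(|e^z|,|e^{z_0}|)$.

The factor $(1+u^2/\nu)^{-c\nu}$ decreases in $\nu$. Hence, for $\nu$ above a fixed constant, both laws have densities and the right side has $L^2$ norm at most $C\nu^{-(p-1)/2}$. Let $f$ be the difference of the densities. The Cauchy–Schwarz inequality and Plancherel's identity give
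$$\|f\|_1\le\sqrt\pi\,\|(1+x^2)^{1/2}f\|_2\le C\big(\|\phi-\phi_0\|_2+\|\phi'-\phi_0'\|_2\big).$$
The remaining bounded range of $\nu$ is covered by enlarging $C$. ∎

*Proof of Theorem 1.* A single move maps $\theta_k$ to $V(\theta_k+I_k)$, where $V=U^{\gamma/\Lambda}$ is independent of the jump $I_k$. We have
$$\rho:=\mathbb EV=\frac1{1+\gamma/\Lambda},\quad\operatorname{Var}V\le\frac{2\gamma^2}{\Lambda^2},\quad\mathbb EI_k=\frac{\gamma a_k}\Lambda,\quad\mathbb EI_k^2\le\frac{Ca_k}\Lambda .$$
The conditional mean after one move is thus $a_k+\rho(\theta_k-a_k)$. Iterating gives the stated mean, condition (1) and the limit of the speed.

Since $a_k\le C\Lambda$, the conditional variance of one move is at most $C\Lambda^{-1}\{a_k+(\theta_k-a_k)^2\}$. The expectation of the expression in braces therefore grows by a factor of at most $1+C/\Lambda$ per move. After $n\le\Lambda$ moves, the variance is at most $C(n/\Lambda)\{a_k+(\theta_k-a_k)^2\}$. Together with $\lambda\ge\gamma n/\{(1+\gamma)\Lambda\}$, this proves (2).

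Reverse the order of the independent moves. From any starting point, the state converges in law to
$$\sum_{i\ge1}I^{(i)}V_1\cdots V_i=\sum_{i\ge1}I^{(i)}e^{-\gamma T_i},$$
where the $I^{(i)}$ are the jump vectors and the $T_i$ form a Poisson process of rate $\Lambda$. The sum has finite mean, and its law is the unique invariant law.

By Poisson marking, the coordinates are independent, and so are the prior and data contributions to each coordinate. The data jumps in coordinate $k$ arrive at rate $s_k$. Their contribution has log characteristic function
$$s_k\int_0^\infty\mathbb E\big[\exp(iu\xi e^{-\gamma t})-1\big]dt=s_k\Psi(u).$$
The prior jumps arrive at rate $\gamma\alpha_k$ and contribute $\alpha_k\Psi_0(u)$ by the same calculation.

For $\gamma\le1$, choose $\mathbb P(\xi>v)=\gamma e^{-v}$. Then $\Psi=\Psi_0$, which proves (i). For (ii) and (iii), choose $\xi$ by Lemma 1. Equality of the cumulants gives equality of the moments. Apply Lemma 2 with $\nu=s_k$ to each nonempty category. Convolution with the prior contribution cannot increase total variation, and total variation is subadditive over products. ∎

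## Appendix 2

### Proof of the lower bound

The following polynomial is dual to the quadrature rule at a threshold.

**Lemma 3.** *Let $r\ge1$, $\gamma_r=1+1/r$ and $\eta>0$. There are $\kappa>0$ and a polynomial $R$ of degree $2r$, with $R(0)=R'(0)=0$, such that for all real $t$,*
$$R(t)\ge\tfrac12t^2+\kappa(t^2+t^{2r}),\qquad R(t)-R'(t)\ge\tfrac12t^2-\gamma_r-\eta+\kappa t^{2r}. \tag{8}$$

*Proof.* Define
$$Q(t)=t-\frac1r+\gamma_r\int_0^\infty q_r(t+v)^2e^{-v}dv .$$
By (5), $Q(0)=0$. Integration by parts gives
$$Q-Q'=t-\gamma_r+\gamma_rq_r^2, \tag{9}$$
and hence $Q'(0)=0$.

We claim that $Q\ge0$. This is immediate for $t\ge1/r$. For smaller $t$, write $(e^{-t}Q)'=e^{-t}g$ with $g=\gamma_r(1-q_r^2)-t$.

- For $t\le0$, (6) gives $q_r\ge1-rt/2$. So $q_r^2\ge1-rt$ and $g\le rt\le0$.
- For $0\le t\le1/r$, every factor in (6) is positive, because $x_i\ge2/r$. So $q_r^2\le e^{-rt}\le1-rt/2$ and $g\ge(r-1)t/2\ge0$.

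Thus $e^{-t}Q$ is minimized over $(-\infty,1/r]$ at zero, which proves the claim.

Set $R=t^2/2+Q+2\kappa(t^2+t^{2r})$. The first inequality in (8) follows. By (9),
$$R-R'\ge\tfrac12t^2-\gamma_r+\kappa t^{2r}+\kappa\big(t^{2r}+2t^2-4t-4rt^{2r-1}\big).$$
The last bracket is bounded below, so a small $\kappa$ gives the second inequality. ∎

*Proof of Theorem 2.* Put $r=\ell+1$, so that $\gamma>\gamma_r$. Choose $\eta>0$ such that
$$1-2\eta-(\gamma_r+3\eta)/\gamma\ge\eta, \tag{10}$$
and take $R$ and $\kappa$ from Lemma 3.

Write $a=a_1$, $b=a_K$ and $m=na/N$. Abbreviate $\Pi_{s(d)}$ and $P_{s(d)}$ to $\Pi_d$ and $P_d$, and let $\delta$ be the maximal total variation error. Constants $C$ depend only on $K,\alpha,B,\ell,\gamma$. Since the claimed bound is at most $c$, we may assume that $\delta$ is below any fixed positive constant. For small $c$, condition (4) gives
$$a/b\le Km\le1,\qquad s_1\ge a/2,\qquad n\le s_K/2 .$$

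Unless stated otherwise, expectations refer to one step on the reference data, started from $\theta\sim\Pi_0$. In particular, $\theta$ and $Y$ are independent. Define
$$X=(x,w)=\left(\frac{\theta_1-a}{\sqrt a},\frac{\theta_K-b}{\sqrt b}\right),$$
and use primes for values after the step. The fourth moment of $|X|$ is bounded. Since $d\le\sqrt a\le\sqrt b$, condition (2) gives, under every $P_d$,
$$|\mathbb E[x'-x\mid\theta]|\le C\lambda(1+|x|),\qquad\mathbb E[(x'-x)^2\mid\theta]\le C\lambda(1+x^2), \tag{11}$$
and likewise for $w$.

**Step 1: approximate invariance.** Let $F$ be a compactly supported function of $Z$ with Lipschitz gradient, where $Z$ is either $x$ or $X$. Let its support lie in a ball about the origin of radius $A\ge1$.

For $|Z|\le2A$, Taylor's theorem and (11) give $|P_dF-F|\le C_F\lambda$. For $|Z|>2A$, reaching the support requires $|Z'-Z|\ge|Z|/2$. By (11), this has probability at most $C\lambda$, so the same bound holds. As $\mu_d$ is invariant,
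$$|\Pi_d(P_dF-F)|=|(\Pi_d-\mu_d)(P_dF-F)|\le2C_F\lambda\delta. \tag{12}$$
The constant $C_F$ depends on $F$ only through $A$ and the Lipschitz constant of its gradient.

**Step 2: the rate forces movement within a bounded region.** Let $M\ge2$. Let $T$ be the odd function equal to $x$ on $[0,M]$, to $2M-x$ on $[M,2M]$ and to zero beyond $2M$. Let $F$ be its compactly supported antiderivative, and put
$$\mathcal R=F(x')-F(x)-T(x)(x'-x).$$
Then $\mathcal R\le(x'-x)^2/2$ and $\mathcal R\le2M|x'-x|$.

Condition (1) says that $\mathbb E[x(x'-x)]\le-\lambda$. Also $|x-T(x)|\le|x|\mathbf 1\{|x|>M\}$. From (11), (12) and the fourth moment bound,
$$\mathbb E\mathcal R\ge\lambda(1-C/M^2-C_M\delta).$$
The event $\{|X|>M\}$ contributes at most $C\lambda/M^2$ to this expectation, by the first bound on $\mathcal R$. On $\{|X|\le M,\ |X'|>M^3\}$, the second bound gives $\mathcal R\le2M|X'-X|^2/(M^3-M)$. This event also contributes at most $C\lambda/M^2$.

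Fix $M$ large, and then assume that $\delta$ is small. With $G=\{|X|\le M^3,\ |X'|\le M^3\}$, we obtain
$$\tfrac12\mathbb E[(x'-x)^2;G]\ge(1-\eta)\lambda. \tag{13}$$
From now on, constants may depend on this fixed $M$.

**Step 3: differences across datasets.** Let
$$v=\frac{\theta_1/a}{\theta_K/b}=\frac{1+x/\sqrt a}{1+w/\sqrt b}.$$
The density of $\Pi_d$ with respect to $\Pi_0$ is $v^{-d}/Z_d$. For $d\le\sqrt a$,
$$Z_d=\mathbb E[v^{-d}]\le(1-d/a)^{-d}(1+d/b)^d\le e^3 .$$
Because $n\le s_K$, every minibatch count that is possible under $s(d)$ is possible under $s$. The ratio of the hypergeometric probabilities is
$$W_d(Y)=\prod_{j=0}^{Y_1-1}\Big(1-\frac d{s_1-j}\Big)\prod_{j=0}^{Y_K-1}\Big(1+\frac d{s_K-j}\Big).$$
The first product lies in $[0,1]$. Moreover,
$$m_Y:=\sum_{j=0}^{Y_K-1}\frac a{s_K-j}\le2Km,$$
so $0\le W_d\le C$.

Fix a smooth $\psi:\mathbb R^2\to[0,1]$ that equals one on the ball of radius $M^3$ and vanishes outside the ball of radius $M^3+1$. For large $a$ and $d\le\sqrt a$, the functions $v^d\psi(X)$ have uniformly bounded derivatives in $X$ up to order two. Apply (12) to them and multiply by $Z_d$. This gives
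$$\big|\mathbb E[W_d(Y)(v'/v)^d\psi(X')]-\mathbb E[\psi(X)]\big|\le C\lambda\delta. \tag{14}$$

Let $c_1\le1/(2r)$ be a small constant, to be fixed in Step 5, and set
$$D=\max(1,\lfloor c_1\Delta\rfloor),\qquad\varepsilon=D/a,\qquad u=(v'/v)^D,\qquad t=(u-1)/\varepsilon .$$
Then $2rD\le\Delta$, $D\ge c_1\Delta/2$ and $1/a\le\varepsilon\le a^{-1/2}$.

Expand $R(t)=\sum_{i=0}^{2r}\beta_iu^i$. The coefficients satisfy $\sum_i\beta_i=R(0)=0$ and $\sum_i|\beta_i|\le C\varepsilon^{-2r}$. Define
$$H_Y(t)=\sum_{i=0}^{2r}\beta_iW_{iD}(Y)(1+\varepsilon t)^i .$$
Combine (14) at $d=iD$ with the weights $\beta_i$. The terms $\mathbb E[\psi(X)]$ cancel, leaving
$$\mathbb E[H_Y(t)\psi(X')]\le C\lambda\delta\,\varepsilon^{-2r}. \tag{15}$$

**Step 4: a lower bound on $H_Y$.** Give the polynomials of degree at most $2r$ the norm $\|f\|$ equal to the sum of the absolute values of their coefficients. Then $|f(t)|\le\|f\|(1+t^{2r})$.

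The operator $\mathcal D=(1+\varepsilon t)\,d/dt$ preserves this space and has norm at most $4r$. It maps $(1+\varepsilon t)^i$ to $i\varepsilon(1+\varepsilon t)^i$. Consequently,
$$H_Y=\prod_{j=0}^{Y_1-1}\Big(1-\frac{a\mathcal D}{s_1-j}\Big)\prod_{j=0}^{Y_K-1}\Big(1+\frac{a\mathcal D}{s_K-j}\Big)R. \tag{16}$$
The second product equals $1+m_Y\mathcal D+O(m^2)$ in operator norm. We also have
$$\mathbb P(Y_1\ge y)\le\mathbb E\binom{Y_1}{y}\le\frac{m^y}{y!}. \tag{17}$$
We consider four cases, taking $m$ small and $a$ large.

*Case $Y_1=0$.* Since $R'(0)=0$, we have $|\mathcal DR(t)|\le C(|t|+t^{2r})$. The first inequality in (8) gives
$$H_Y(t)-\tfrac12t^2\ge\kappa(t^2+t^{2r})-Cm(|t|+t^{2r})-Cm^2(1+t^{2r})\ge-Cm^2 .$$

*Case $Y_1=1$.* Here $a/s_1=1+O(\varepsilon)$, so (16) gives $\|H_Y-(R-R')\|\le C(m+\varepsilon)$. The second inequality in (8) gives
$$H_Y(t)-\tfrac12t^2\ge-\gamma_r-2\eta .$$
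This case has probability at most $m$.

*Case $2\le Y_1\le a^{1/4}$.* Each factor of the first product in (16) has bounded norm, so $\|H_Y-t^2/2\|\le C^{Y_1}$. The coefficient of $t^{2r}$ in $H_Y$ is that of $R$ multiplied by $W_{2rD}(Y)$, and $W_{2rD}(Y)\ge1-Ca^{-1/4}$. Hence the coefficient of $t^{2r}$ in $H_Y-t^2/2$ is at least $\kappa/2$.

A polynomial $f$ of degree $2r$ with such a leading coefficient is nonnegative for $|t|\ge\max(1,2\|f\|/\kappa)$. It is therefore bounded below by $-C(1+\|f\|)^{2r}$. After enlarging $C$, this gives $H_Y(t)-t^2/2\ge-C^{Y_1}$. By (17), the expected loss from this case is at most $Cm^2$.

*Case $Y_1>a^{1/4}$.* From the definitions, $|H_Y(t)|+t^2\le Ca^{2r}\sum_{i=0}^{2r}u^i$. Also $u^i\psi(X')\le Cv^{-iD}$. The variable $v^{-iD}$ is independent of $Y$ and has mean at most $e^3$. By (17), the expected loss is at most
$$Ca^{2r}\,\mathbb P(Y_1>a^{1/4})\le Cm^2 .$$

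Multiply the bounds in the first three cases by $\psi(X')\in[0,1]$, and add all four contributions. For small $m$,
$$\mathbb E[H_Y(t)\psi(X')]\ge\tfrac12\mathbb E[t^2;G]-(\gamma_r+3\eta)m. \tag{18}$$

**Step 5: comparison.** On $G$, the mean value theorem gives
$$\log(v'/v)=\{1+O(a^{-1/2})\}\frac{x'-x}{\sqrt a}+O\Big(\frac{|w'-w|}{\sqrt b}\Big).$$
In particular, $|D\log(v'/v)|\le CD/\sqrt a$, so $t=\{1+O(D/\sqrt a)\}\,a\log(v'/v)$. Minkowski's inequality, (11) and (13) yield
$$\mathbb E[t^2;G]^{1/2}\ge\sqrt{\lambda a}\left\{\Big(1-\frac{CD}{\sqrt a}\Big)\sqrt{2(1-\eta)}-C\sqrt{a/b}\right\}.$$
We have $D/\sqrt a\le\max(c_1,a^{-1/2})$ and $a/b\le Km$. Choosing $c_1$ and then $c$ small therefore gives
$$\tfrac12\mathbb E[t^2;G]\ge(1-2\eta)\lambda a .$$

Finally, the assumption $\lambda\ge\gamma n/N$ says that $m\le\lambda a/\gamma$. By (10), the right side of (18) is at least $\eta\lambda a$. Comparison with (15) gives
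$$\delta\ge C^{-1}\eta\,a\,\varepsilon^{2r}\ge c\,\frac{\Delta^{2r}}{a^{2r-1}}=c\,a^{-\ell}\Big(\frac\Delta{\sqrt a}\Big)^{2\ell+2}.\qquad∎$$

*Proof of Corollary 2.1.* Put $\ell=\lfloor1/(\gamma-1)\rfloor$. Then $\gamma>1+1/(\ell+1)$, and Theorem 2 with $\Delta=\sqrt{a_1}$ gives the lower bound.

If $\ell\ge1$, run the jump algorithm with a parameter $\gamma'\in(\gamma,1+1/\ell)$. Condition (4) gives $n/N\le c^2$, so its speed exceeds $\gamma$ for small $c$. Every nonzero count in $s(d)$ is at least $a_1/2$, and Theorem 1(ii) gives the upper bound.

If $\ell=0$, the choice $\xi\equiv\gamma'>\gamma$ gives an admissible sampler, whose error is at most one. If $\gamma<1$, apply Theorem 1(i) with parameter one. ∎

## Appendix 3

### Regularity of the existing samplers

We omit the coordinate index. Run $d\theta=(\hat a-\hat b\theta)\,dt+\sqrt{2\theta}\,dW$ for time $h$. Put $g=(1-e^{-h\hat b})/\hat b$, with $g=h$ if $\hat b=0$. Given the minibatch, the increment has mean $g(\hat a-\hat b\theta)$ and variance $2\theta e^{-h\hat b}g+\hat ag^2$. The estimate $\hat a=\alpha+NY/n$ has mean $a$ and variance at most $aN/n$. Also $\theta\le C\{a+(\theta-a)^2\}$, with $C$ depending on $\alpha$.

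For the sampler of Baker et al. (2018), $\hat b=1$ and $g=\lambda=1-e^{-h}$. Condition (1) holds with equality, and (2) holds with $B=C(1+\lambda N/n)$. The exact process is the case $\hat a=a$.

For the alternative parametrization of Barile and Nemeth (2024), $\hat b=(\hat a-1)/(\tilde a-1)$, where $\tilde a$ is the supplied estimate. Suppose that $a$ is large, $|\tilde a-a|\le2\sqrt a$, $h$ is small and $hN/n$ is bounded. At bounded $hN/n$, these conditions hold for coordinates 1 and $K$ in Theorem 2 when $\tilde a$ is the reference value. Then
$$0<g\le2h,\qquad\mathbb E|\hat b|\le C,\qquad h\,\mathbb E[\hat b^2]\le C(h+1/a),$$
and $\hat a-\hat b\theta=1+\hat b(\tilde a-1-\theta)$. Substitution gives (2) with $Ch$ in place of $B\lambda$. Condition (1) holds with
$$\lambda=\mathbb E[1-e^{-h\hat b}]=h\{1+O(h+a^{-1/2})\}.$$
So (2) also holds with this $\lambda$ and a bounded $B$.
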